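# Limits of the Graph Cover Characterization of MAP Relaxations in Continuous MRFs

Claude

*Autonomous unpublished manuscript*

## Abstract

In discrete graphical models, the value of the MAP LP is the best MAP value over all finite graph covers, scaled by the degree of the cover. Ruozzi (2015) stated the same identity for real-valued variables. We show that it fails for smooth pairwise models on four variables, and we determine how far it extends. For continuous energies bounded above by a multiple of $(1+\|x\|^2)\omega(\|x\|)$, with $\omega\ge1$ continuous and nondecreasing, and pseudomarginals with finite second moments, the identity holds for all models on a connected factor graph if and only if the graph has at most one cycle or $\int^\infty dt/(t\omega(t))$ diverges. When the Hessians are bounded by $\kappa$, a unit quadratic margin on all covers of degree $e^{O(\kappa)}$ certifies tightness, and this order is necessary on every fixed connected factor graph with two independent cycles. Finally, no fixed $M$ makes strong log-concavity of all covers of degree at most $M$ sufficient for tightness of all pairwise models.

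## 1 Introduction

The MAP problem is commonly relaxed by optimizing over locally consistent marginals. For finite state spaces, graph covers describe this relaxation exactly: its rational feasible points are the empirical marginals of assignments on finite covers [2; 3]. For pairwise Gaussian models, 2-covers already decide whether all covers are positive definite [4]. Wald and Globerson [5] proved tightness for log-concave decomposable models, and Bauermeister et al. [6] studied duality and discretization on compact state spaces.

Ruozzi [1] extended the cover description to real-valued variables. Theorem 3.1 of that paper equates the relaxation with the optimum over finite covers. Theorem 4.4 and Corollary 4.5 assert that, for smooth, strictly log-concave pairwise models, it is enough to inspect the Hessians of 2-covers. In this work, we ask how large the covers really need to be.

Our first result is that no finite cover need detect a failure of tightness. The argument in [1] treats marginals of bounded support and then passes to a limit, and this last step can fail. On every connected factor graph with two independent cycles, we construct smooth potentials, bounded by multiples of Gaussians, such that the origin is the unique MAP assignment of every finite cover while the relaxation has an arbitrarily large gap. We also locate the boundary for marginals with finite second moments. Energies of order $x^2\log x$ never produce such a gap, energies of order $x^2\log^{1+\varepsilon}x$ can, and a graph with a single cycle never does.

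Our second result is quantitative. Suppose that the Hessians are bounded by $\kappa$ and that the MAP assignment stays optimal, with a unit quadratic margin, on all covers up to some degree. On any fixed connected factor graph with two independent cycles, the degree at which this forces tightness is $e^{\Theta(\kappa)}$. The upper bound depends on the size of the factors but not on the number of variables. Our third result is that strong log-concavity on all covers up to a fixed degree does not imply tightness. For degree two, this contradicts Theorem 4.4 and Corollary 4.5 of [1].

The closest precedent for our main construction comes from probability. Simons [7] showed that the marginals of three non-integrable random variables do not determine the expectation of their sum. Puccetti et al. [8, Example 2.6] gave an explicit instance in which values double as probabilities halve. We use the same balance, but the non-integrable quantities are messages that do not appear in the model. The variables have finite variance, and the factors may be pairwise.

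## 2 Prerequisites

Let $G=(V,\mathcal A)$ be a hypergraph with $\mathcal A\neq\emptyset$ whose factor graph is connected. Let $d$ be the largest size of a hyperedge, and let $\gamma(G)$ be the number of independent cycles of the factor graph. A *model* $F$ assigns a continuous energy $F_\alpha:\mathbb R^\alpha\to\mathbb R$ to each $\alpha\in\mathcal A$. The potentials are $e^{-F_\alpha}$, with single-variable potentials absorbed into the factors. The MAP problem is to compute
$$\mathrm{MAP}(F)=\inf_x F(x),\qquad F(x)=\sum_{\alpha\in\mathcal A}F_\alpha(x_\alpha).$$
For vectors, $|x|$ is the Euclidean norm and $\|x\|$ is the maximum norm. Matrices carry the operator norm. We reserve $Q$ for the model $Q_\alpha(x)=|x|^2$.

### 2.1 The MAP relaxation

A family $\tau$ of probability measures $\tau_i,\tau_\alpha$ is *locally consistent* if the $i$th marginal of $\tau_\alpha$ is $\tau_i$ whenever $i\in\alpha$. We call it a *pseudomarginal* if, in addition, its second moments are finite and each $F_\alpha$ is $\tau_\alpha$-integrable. Set
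$$\langle F,\tau\rangle=\sum_\alpha \mathbb E_{\tau_\alpha}[F_\alpha],\qquad \mathrm{LP}(F)=\inf_\tau\,\langle F,\tau\rangle ,$$
where the infimum is over pseudomarginals. This is the relaxation of [1] with sufficient statistics $x_i$, $x_i^2$ and $F_\alpha$. It is *tight* if $\mathrm{LP}(F)=\mathrm{MAP}(F)$. Applying a measurable map to each variable separately preserves local consistency.

### 2.2 Graph covers

An $M$-cover $H$ of $G$ has $M$ copies of each variable and each factor. For every incidence $i\in\alpha$, the copies of $i$ and of $\alpha$ are joined by a perfect matching. Summing the copied energies gives a function $F^H$. Define
$$\mathrm{COV}(F)=\inf_M\ \inf_{H\text{ an }M\text{-cover}}\ \inf_x\ \frac1M F^H(x).$$
The empirical marginals of an assignment on a cover are locally consistent, so $\mathrm{LP}\le\mathrm{COV}\le\mathrm{MAP}$.

**Lemma 2.1** (see [1; 2; 3]). *If $\tau$ has compact support, then $\langle F,\tau\rangle\ge\mathrm{COV}(F)$.*

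*Proof.* By rounding each variable to a fine grid, we may assume that $\tau$ has finite support. The pseudomarginals on this support form a rational polytope, so we may also assume that all masses are multiples of some $1/M$. Take $M\tau_i(s)$ copies of $i$ with value $s$ and $M\tau_\alpha(t)$ copies of $\alpha$ with label $t$, and match them by value. ∎

The relaxation in [1] uses densities. Adding small independent noise to empirical marginals shows that its value lies between LP and COV, so our positive results also hold with that convention. So do our counterexamples, since each is witnessed by densities or by a finite cover.

## 3 When finite covers determine the relaxation

Let $\omega:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing. A model has *growth $\omega$* if there is a constant $B$ such that $F_\alpha(x)\le B(1+\|x\|^2)\,\omega(\|x\|)$ for all $\alpha$ and $x$.

**Theorem 3.1.** *The identity $\mathrm{LP}(F)=\mathrm{COV}(F)$ holds for every model of growth $\omega$ on $G$ if and only if*
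$$\gamma(G)\le1\qquad\text{or}\qquad\int_1^\infty\frac{dt}{t\,\omega(t)}=\infty .$$
*If neither condition holds, then for every $\Delta>0$ there are a $C^\infty$ model $F$ of growth $\omega$ and a constant $B$ such that:*

1. *$F_\alpha(x)\ge|x|^2-B$ and $\|\nabla^2F_\alpha(x)\|\le B\,\omega(\|x\|)$ for all $\alpha$ and $x$.*
2. *$F^H(0)=0$ and $F^H\ge Q^H$ on every finite cover $H$.*
3. *$\mathrm{LP}(F)\le-\Delta$.*

We treat the two sufficient conditions first and then give the counterexample.

### 3.1 At most one cycle

**Lemma 3.2.** *If $\gamma(G)=0$, then $\mathrm{LP}=\mathrm{MAP}$ for every model. If $\gamma(G)=1$, then $\mathrm{LP}=\mathrm{COV}$ for every model.*

*Proof.* On a tree, locally consistent measures glue to a joint distribution. This proves the first claim.

Let $\gamma(G)=1$, and choose an incidence $i_0\in\alpha_0$ on the cycle. Let $\Psi(x,y)$ be the total energy when $\alpha_0$ reads a new variable $y$ in place of $x_{i_0}$. The modified factor graph is a tree. A pseudomarginal $\tau$ therefore glues to a law for $(x,y)$ under which both $x_{i_0}$ and $y$ have law $\tau_{i_0}$. Chaining copies of this law gives a stationary sequence $X^0,X^1,\dots$ in $\mathbb R^V$ with
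$$\mathbb E\,\Psi(X^k,X^{k+1}_{i_0})=\langle F,\tau\rangle .$$
The vectors $X^0,\dots,X^{M-1}$ form an assignment on a cyclic $M$-cover. Its energy is
$$\sum_{k=0}^{M-1}\Psi(X^k,X^{k+1}_{i_0})+\Big[\Psi(X^{M-1},X^0_{i_0})-\Psi(X^{M-1},X^M_{i_0})\Big].\tag{1}$$
The bracket is bounded in probability, because $\Psi$ is continuous and the law of each argument does not depend on $M$. By Birkhoff's ergodic theorem, (1) divided by $M$ converges in probability to a random variable with mean $\langle F,\tau\rangle$. This limit is at least $\mathrm{COV}(F)$ almost surely. ∎

### 3.2 Slow growth

**Lemma 3.3.** *If $F$ has growth $\omega$ and $\int_1^\infty dt/(t\omega(t))=\infty$, then $\mathrm{LP}(F)=\mathrm{COV}(F)$.*

*Proof.* Fix a pseudomarginal $\tau$. Let $x^R$ be obtained from $x$ by replacing every coordinate of modulus greater than $R$ with zero. Lemma 2.1, applied to the image of $\tau$, gives
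$$\mathrm{COV}(F)\le\sum_\alpha\mathbb E_{\tau_\alpha}\big[F_\alpha\,1_{\|x\|\le R}\big]+B\,\omega(R)\,e(R),\qquad e(R)=\sum_\alpha\mathbb E_{\tau_\alpha}\big[(1+|x^R|^2)\,1_{\|x\|>R}\big].$$
The first sum tends to $\langle F,\tau\rangle$ as $R\to\infty$. For each fixed $x\in\mathbb R^\alpha$,
$$\int_1^\infty(1+|x^R|^2)\,1_{\|x\|>R}\,\frac{dR}R\le\log_+\|x\|+\sum_{j:\,x_j\ne0}x_j^2\log\frac{\|x\|}{|x_j|}\le(d+1)\|x\|^2 .$$
Hence $\int_1^\infty e(R)\,dR/R<\infty$. If $\omega(R)e(R)$ were bounded away from zero for large $R$, then $\int_1^\infty dR/(R\omega(R))$ would converge. So $\omega(R)e(R)\to0$ along a sequence $R\to\infty$, and $\mathrm{COV}(F)\le\langle F,\tau\rangle$. ∎

### 3.3 A gap that no cover detects

The counterexample here and the lower bound in Section 4.1 both come from the following lemma. Its proof, given in Appendix A, builds a sequence of levels. Level $k$ uses values of order $r_k$ and has mass of order $2^{-k}$. Energy gained at the first level is repaid at the level where a finite cover stops following the pattern. A pseudomarginal need not stop.

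**Lemma 3.4.** *Let $\gamma(G)\ge2$. There is a constant $C\ge1$, depending only on $G$, with the following property. Let $n$ be a positive integer or $\infty$, and let $(r_k)_{1\le k\le n}$ satisfy $r_1\ge1$ and $5/4\le r_{k+1}/r_k\le2$. Then there are a $C^\infty$ model $g$ and locally consistent densities $\tau$ such that:*

1. *Each $g_\alpha$ is at least $-1$ and vanishes near the origin.*
2. *$\|\nabla^2g_\alpha(x)\|\le C\max\{2^kr_k^{-2}:r_k\le\|x\|\}$, where an empty maximum is zero.*
3. *$g^H(x)\ge0$ for every finite cover $H$ and every $x$, provided that $\|x\|\le r_n$ when $n$ is finite.*
4. *Each $g_\alpha$ is $\tau_\alpha$-integrable, $\langle g,\tau\rangle=-1/4$, and $\langle Q,\tau\rangle\le C\sum_k2^{-k}r_k^2$.*

*Proof of Theorem 3.1.* By Lemmas 3.2 and 3.3, it remains to consider $\gamma(G)\ge2$ with a convergent integral. Put $r_0=1$, and let $r_k$ be the least $r\ge\frac54r_{k-1}$ with $r^2\omega(r)\ge2^k$. The number $\sqrt2\,r_{k-1}$ meets both requirements, so $r_k/r_{k-1}\le\sqrt2$.

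Let $a_k=2^{-k}r_k^2$. One of the two requirements holds with equality at $r_k$, so
$$a_k\le\frac{25}{32}\,a_{k-1}+\frac1{\omega((5/4)^k)}.$$
The last term is summable by the integral test. Hence $\sum_ka_k<\infty$.

Apply Lemma 3.4 with $n=\infty$, and set $F=Q+Ag$ with $A>0$. Since $2^kr_k^{-2}\le\omega(r_k)$, properties 1 and 2 of the theorem hold. Taylor's theorem then shows that $F$ has growth $\omega$. Finally, $\langle Q,\tau\rangle$ is finite, so $\langle F,\tau\rangle=\langle Q,\tau\rangle-A/4\le-\Delta$ for large $A$. ∎

Requiring more moments does not restore the identity for all smooth models. The substitution $x_i=\sinh y_i$ leaves COV unchanged and gives the witness $\tau$ exponential tails.

## 4 The degree of the covers

Models with bounded Hessians have growth $\omega=1$, so any failure of tightness appears on some finite cover. We now ask which covers must be checked.

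### 4.1 Models with bounded Hessians

**Definition 4.1.** A model is *$\kappa$-smooth* if each $F_\alpha$ is $C^2$ with $\|\nabla^2F_\alpha\|\le\kappa$. It is *$M$-stable* if there is an $x^*\in\mathbb R^V$ such that
$$F^H(x)\ge F^H(x^*)+Q^H(x-x^*)$$
for every cover $H$ of degree at most $M$ and every $x$, where $x^*$ is lifted to $H$ by copying. Let $M(G,\kappa)$ be the least $M$ such that every $\kappa$-smooth, $M$-stable model on $G$ has a tight relaxation.

By scaling, $\kappa$ plays the role of a condition number: it is the ratio of the curvature bound to the margin.

**Theorem 4.2.** *Let $\kappa\ge2$.*

1. *If $\gamma(G)=0$, then $M(G,\kappa)=1$. If $\gamma(G)=1$, then $M(G,\kappa)\le\lceil2\kappa\rceil$.*
2. *For every $G$, $M(G,\kappa)\le e^{22d^2\kappa}$.*
3. *If $\gamma(G)\ge2$, there is a constant $c_G>0$ such that $M(G,\kappa)\ge e^{c_G\kappa}$ for all sufficiently large $\kappa$.*

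*Proof.* For the upper bounds, translate $x^*$ to the origin and subtract from each $F_\alpha$ its affine Taylor polynomial there. Since $\nabla F(0)=0$, the linear terms cancel on every cover and under every pseudomarginal. We may therefore assume that
$$F_\alpha(0)=0,\qquad\nabla F_\alpha(0)=0.\tag{2}$$
Put $\Phi=F-Q$. Then $\|\nabla^2\Phi_\alpha\|\le2\kappa$ and $|\Phi_\alpha(x)|\le\kappa|x|^2$. Stability says that $\Phi^H\ge0$ on covers of degree at most $M$. We must show that $\langle F,\tau\rangle\ge0$ for every pseudomarginal $\tau$.

Lemma 3.2 covers trees. If $\gamma(G)=1$, apply (1) to $\Phi$ and take expectations. The bracket involves only $\alpha_0$, so its expectation is at most $2\kappa\langle Q,\tau\rangle$. Hence $\langle F,\tau\rangle\ge(1-2\kappa/M)\langle Q,\tau\rangle$, which proves part 1. Part 2 is proved in Appendix B.

For part 3, apply Lemma 3.4 with $r_k=2^{k/2}$ and $n=\lfloor(\kappa-4)/(9C^2)\rfloor$, and set
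$$F=2Q+9Cn\,g .$$
Since $\|\nabla^2g_\alpha\|\le C$, this model is $\kappa$-smooth. Moreover, $\langle F,\tau\rangle\le2Cn-9Cn/4<0$.

Let $H$ be a cover of degree $m\le2^n/(9Cn|\mathcal A|)$. If $\|x\|\le r_n$, then $g^H(x)\ge0$. Otherwise,
$$Q^H(x)\ge2^n\ge9Cn\,m|\mathcal A|\ge-9Cn\,g^H(x).$$
In both cases $F^H(x)\ge Q^H(x)$, and $F^H(0)=0$. For large $\kappa$, the model is thus stable up to degree $\lfloor2^n/(9Cn|\mathcal A|)\rfloor$ and has MAP value zero, but its relaxation is not tight. ∎

**Corollary 4.3.** *Let $F$ be $\kappa$-smooth with $\kappa\ge2$. If $F^H-Q^H$ is convex for every cover of degree at most $e^{22d^2\kappa}$, then the relaxation is tight.*

*Proof.* The function $F$ is strongly convex, so it has a minimizer $x^*$. The lift of $x^*$ is a critical point of every $F^H$, and convexity of $F^H-Q^H$ gives the inequality in Definition 4.1. ∎

### 4.2 Log-concave covers

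The degree in Corollary 4.3 cannot be replaced by an absolute constant, even for pairwise models.

**Theorem 4.4.** *For every $M\ge1$, there is a $C^\infty$ pairwise model on $M+2$ variables, with bounded Hessians, such that $F^H$ is strongly convex on every cover of degree at most $M$ and the relaxation is not tight.*

We need a penalty that is strongly convex away from a given set.

**Lemma 4.5.** *Let $P\subset\mathbb R^2$ be nonempty, compact and convex. There is a $C^\infty$ convex function $\psi_P\ge0$ with bounded Hessian that vanishes on $P$. For each $\eta>0$, there is a $c>0$ such that $\psi_P(z)\ge c$ and $\nabla^2\psi_P(z)\succeq cI$ whenever $\operatorname{dist}(z,P)\ge\eta$.*

*Proof.* Let $h$ be the smooth function that vanishes on $(-\infty,0]$ and has $h''(s)=e^{-1/s}$ for $s>0$. Set
$$\psi_P(z)=\int_{|\xi|=1}h\Big(\min_{p\in P}\,\xi\cdot(z-p)\Big)\,d\xi .$$
The argument of $h$ is affine in $z$, so the Hessian is $\int h''(\cdot)\,\xi\xi^T d\xi$. This gives the first assertion.

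Suppose that $\operatorname{dist}(z,P)\ge\eta$, and let $\xi_0$ be the unit vector pointing to $z$ from the nearest point of $P$. When $\xi\cdot\xi_0\ge0$, the argument of $h$ is at least $\eta\,\xi\cdot\xi_0-|\xi-\xi_0|\operatorname{diam}P$. It therefore exceeds $\eta/2$ on an arc whose length depends only on $\eta$ and $P$. Integrating over this arc gives both lower bounds. ∎

*Proof of Theorem 4.4.* Put $q=M+1$ and $\eta=1/(10q^2)$. The graph consists of a path $x_1,\dots,x_q$ and a vertex $y$ adjacent to every $x_j$. Let
$$P_0=\{(s,s):0\le s\le1\},\qquad P_j=\operatorname{conv}\{(0,j),(1,1),(1,q)\}\quad(1\le j\le q).$$
Let $c$ satisfy Lemma 4.5 for all of these sets. Choose a smooth $w:\mathbb R\to[-1,0]$ supported in $[-\eta,\eta]$ with $w(0)=-1$. Define
$$F=w(x_1)+\Lambda\sum_{j<q}\Big[\psi_{P_0}(x_j,x_{j+1})+(x_j-x_{j+1})^2\Big]+\Lambda\sum_{j\le q}\psi_{P_j}(x_j,y)+\varepsilon Q .$$

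In a cover of degree at most $M$, the path lifts to disjoint paths. Fix one of them, write $x_1,\dots,x_q$ for its values, and let $y_j$ be the value of the copy of $y$ adjacent to its $j$th vertex. There are fewer than $q$ copies of $y$, so two of the $y_j$ are equal.

We claim that if $|x_1|\le\eta$, then some pair $(x_j,x_{j+1})$ or $(x_j,y_j)$ is at distance at least $\eta$ from its set. Otherwise $|x_{j+1}-x_j|\le2\eta$, and so $|x_j|\le(2q-1)\eta$ for all $j$. Every $(p,p')\in P_j$ satisfies $|p'-j|\le qp$. It follows that $|y_j-j|\le(2q^2+1)\eta<1/2$ for all $j$, so the $y_j$ are distinct. This contradiction proves the claim.

Consider the terms of $F^H-\varepsilon Q^H$ that involve this lifted path. All of them are convex except $w(x_1)$, and $w''(x_1)=0$ if $|x_1|>\eta$. If $|x_1|\le\eta$, the claim gives an index $l$ such that their Hessian form in any direction $v$ is at least
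$$-\sup|w''|\,v_1^2+\Lambda\Big[c\,v_l^2+2\sum_{j<q}(v_j-v_{j+1})^2\Big].$$
The bracket is positive definite in $(v_1,\dots,v_q)$. Choose $\Lambda\ge1/c$ large enough that the expression is nonnegative for every $l$. Then $F^H-\varepsilon Q^H$ is convex, so $F^H$ is strongly convex. The claim, applied to the base graph, also shows that $F\ge0$.

Now take the $q$-cover with paths numbered $0,\dots,q-1$ and copies of $y$ numbered $1,\dots,q$, in which vertex $j$ of path $l$ is adjacent to copy $j+l$ modulo $q$. Give each copy of $y$ its number as its value. Set path $0$ to zero and all other paths to one. Every penalty vanishes, so the energy is $-1+\varepsilon Q^H$. For small $\varepsilon>0$, this gives $\mathrm{LP}(F)<0\le\mathrm{MAP}(F)$. ∎

A positive definite matrix is scaled diagonally dominant if and only if all of its 2-covers are positive definite [4]. For $M=2$, applying this at lifted points shows that $\nabla^2F(x)$ is scaled diagonally dominant at every $x$. The 3-cover above is not convex, since it beats the lifted minimizer, which is a critical point.

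Thus Theorem 4.4 and Corollary 4.5 of [1] fail. Here the scaling vector may depend on $x$, as it does in the derivation in [1]. The example does not concern the stronger condition of Moallemi and Van Roy [9], which uses one vector for all $x$. It also shows that neither pointwise dominance nor log-concavity of 2-covers implies log-concave decomposability, contrary to two of the equivalences conjectured in [1].

## 5 Discussion

Two independent cycles are enough to force the mass of a pseudomarginal to decay geometrically through a sequence of levels. With bounded Hessians, this makes the relevant covers exponentially large. With slightly faster growth, it hides the gap from all finite covers.

The tightness theorem for log-concave decomposable models is unaffected in our setting, since it follows directly from Jensen's inequality. For log-supermodular decomposable models, the argument in [1] proves $\mathrm{COV}=\mathrm{MAP}$, so tightness holds under either condition of Theorem 3.1. The remark at the end of Appendix A shows that some additional hypothesis is needed.

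We do not know whether an exponential degree is needed under the convexity hypothesis of Corollary 4.3, or whether Theorem 4.4 holds on a single graph for all $M$.

## A Proof of Lemma 3.4

**A flow.** Choose an incidence $i_0\in\alpha_0$ on a cycle of the factor graph, so that $|\alpha_0|\ge2$, and delete that edge. The remaining graph is connected and still has a cycle. It therefore has a connected 2-cover $K$, obtained by crossing one edge of a cycle. Let $a,a'$ be the copies of $\alpha_0$ in $K$, and let $u,u'$ be the copies of $i_0$.

Send half a unit of flow along a simple path from $a$ to $u$, and half a unit along a simple path from $a'$ to $u$. Let $\varphi(\beta,v)$ be the net flow from a variable node $v$ to an adjacent factor node $\beta$. Then $|\varphi|\le1$, and
$$\sum_v\varphi(\beta,v)=-\tfrac12\,1_{\beta\in\{a,a'\}},\qquad\sum_\beta\varphi(\beta,v)=-1_{v=u}.\tag{3}$$

**Levels.** Number the variable nodes of $K$ as $v=1,\dots,N$, and put $\delta=1/(20(N+1))$. For $1\le k\le n$, define
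$$z(v,k)=(1+5\delta v)\,r_k,\qquad I(v,k)=[z(v,k)-2\delta r_k,\ z(v,k)+2\delta r_k].$$
These intervals are pairwise disjoint, and $I(v,k)\subset[(1+3\delta)r_k,(\frac54-3\delta)r_k]$. Put $z(u,0)=0$.

We mark the following points at level $k$.

- For each factor node $\beta$ of $K$ over $\alpha$, mark the point $t(\beta,k)\in\mathbb R^\alpha$ whose coordinates are $z(v,k)$ for the neighbors $v$ of $\beta$. If $\beta\in\{a,a'\}$, the missing coordinate $i_0$ is set to $z(u,k-1)$.
- In $\mathbb R^{\alpha_0}$, mark the point whose coordinate $i_0$ is $z(u',k)$ and whose other coordinates are zero.
- If $k=n<\infty$, also mark the point $t^*\in\mathbb R^{\alpha_0}$ whose coordinate $i_0$ is $z(u,n)$ and whose other coordinates are zero.

Give each marked point of level $k$ mass $2^{-k}/4$. This uses mass at most $3/4$ in each factor. Put the rest at the origin, and call the resulting family $\tau^0$.

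For every incidence $i\in\alpha$ and every copy $v$ of $i$, the $i$th marginal of $\tau^0_\alpha$ gives $z(v,k)$ mass $2^{-k}/4$. For $\alpha=\alpha_0$ and $v=u$, this mass comes from $t(a,k+1)$ and $t(a',k+1)$, or from $t^*$ if $k=n$. In all other cases it comes from one point of level $k$. The remaining mass is at zero, so $\tau^0$ is locally consistent.

**Messages.** If $v$ is a copy of $i$ with a neighbor $\beta$ over $\alpha$, set $m_{\alpha i}=2^k\varphi(\beta,v)$ on $I(v,k)$. For the deleted incidence, set $m_{\alpha_0i_0}=2^k$ on $I(u,k)$. The messages are zero everywhere else. By (3), $\sum_{\alpha\ni i}m_{\alpha i}=0$ for every $i$. Hence the functions
$$S_\alpha(x)=\sum_{i\in\alpha}m_{\alpha i}(x_i)$$
satisfy $S^H=0$ on every finite cover.

Define $c(t)=-1$ for $t=t(a,1)$ and $t=t(a',1)$, and $c(t)=0$ at all other marked points. Then
$$S_\alpha(t)=c(t)\quad\text{for every marked }t\ne t^*.\tag{4}$$
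Indeed, at $t(a,k)$ and $t(a',k)$, the coordinates of level $k$ contribute $-2^{k-1}$ by (3). Coordinate $i_0$ contributes $2^{k-1}$ if $k\ge2$, and zero if $k=1$. At the other marked points different from $t^*$, the sum is zero by (3) or because $m_{\alpha_0i_0}$ vanishes on $I(u',k)$.

**Energies.** Fix a smooth $\rho:\mathbb R\to[0,1]$ supported in $(1,\frac54)$ and equal to one on $[1+3\delta,\frac54-3\delta]$. Put $b(s)=\sum_k2^k\rho(s/r_k)$. Then $b=2^k$ on each $I(v,k)$, $b=0$ on $(-\infty,1]$, and $b\ge|m_{\alpha i}|$ everywhere.

Fix a smooth $\theta:\mathbb R\to[0,1]$ supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. For a marked point $t\in\mathbb R^\alpha$ of level $k$, let
$$\chi_t(x)=\prod_{j\in\alpha}\theta\Big(\frac{x_j-t_j}{\delta r_k}\Big),\qquad J(t)=\{j:t_j\ne0\}.$$
On the support of $\chi_t$, each $x_j$ with $j\in J(t)$ stays in the interval centered at $t_j$. For a coordinate of level $k-1$, this uses $r_k\le2r_{k-1}$.

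On that support we also have $r_k<\|x\|<\frac54r_k$. Two marked points of the same factor and level differ by at least $5\delta r_k$ in some coordinate. The supports belonging to one factor are therefore disjoint and locally finite. Summing over the marked points of $\alpha$, define
$$g_\alpha(x)=\sum_{j\in\alpha}b(x_j)+\sum_t\chi_t(x)\Big[c(t)-\sum_{j\in J(t)}b(x_j)\Big].$$

**Verification.** Outside the supports of the $\chi_t$, we have $g_\alpha=\sum_jb(x_j)\ge\max(0,S_\alpha)$. On the support of $\chi_t$,
$$g_\alpha(x)=\sum_{j\notin J(t)}b(x_j)+(1-\chi_t(x))\sum_{j\in J(t)}b(x_j)+\chi_t(x)\,c(t).\tag{5}$$
Thus $g_\alpha\ge-1$, and $g_\alpha=0$ when $\|x\|\le1$. This is property 1.

For $t\ne t^*$, equation (4) gives $c(t)=\sum_{j\in J(t)}m_{\alpha j}(x_j)$ throughout the support of $\chi_t$. So (5) is at least $S_\alpha(x)$. The support of $\chi_{t^*}$ lies in $\{\|x\|>r_n\}$. Since $S^H=0$, property 3 follows.

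The function $b''$ is $O(2^kr_k^{-2})$ on $(r_k,\frac54r_k)$ and vanishes outside these intervals. For $t$ of level $k$, the bracket in the definition of $g_\alpha$ is constant on the support of $\chi_t$, with modulus at most $d2^k+1$, and $\|\nabla^2\chi_t\|=O(r_k^{-2})$. The implied constants depend only on $G$. This gives property 2.

Finally, obtain $\tau$ from $\tau^0$ by adding independent noise, uniform on $[-\delta/2,\delta/2]$, to every coordinate. The result is a locally consistent family of densities. By (5), $g_\alpha=c(t)$ whenever $\|x-t\|\le\delta/2$. Hence $\langle g,\tau\rangle=-2\cdot\frac18=-\frac14$.

Each factor has at most four marked points of level $k$, each of norm $O(r_k)$. The noise adds $O(1)$ to $\langle Q,\tau^0\rangle$, which can be absorbed because $2^{-1}r_1^2\ge\frac12$. This proves property 4. ∎

**Remark.** Take the sequence $(r_k)$ from the proof of Theorem 3.1. Multiply the messages on $I(v,k)$ by $\theta((s-z(v,k))/(\delta r_k))$, which makes them smooth and preserves $S^H=0$. The model $Q+AS$ has separable energies, so its potentials are log-supermodular, and its joint density is a product of Gaussians. Nevertheless, $\langle Q+AS,\tau\rangle=\langle Q,\tau\rangle-A/4<0$ for large $A$. Theorem 3.3 of [1] therefore also requires an additional hypothesis.

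## B Proof of Theorem 4.2, part 2

Assume (2), and suppose that $\langle F,\tau\rangle<0$ for some pseudomarginal $\tau$. We construct a cover of degree at most $e^{22d^2\kappa}$ on which $\Phi^H=F^H-Q^H$ takes a negative value. The first two steps use the shifting technique of Hochbaum and Maass [10] on a logarithmic scale.

For $y,z\in\mathbb R^\alpha$,
$$F_\alpha(y+z)-F_\alpha(y)-F_\alpha(z)=\int_0^1\!\!\int_0^1y^T\nabla^2F_\alpha(sy+tz)\,z\,ds\,dt.$$
Partition the coordinates of $x$ into classes, and let $x^l$ retain those in class $l$ and be zero elsewhere. Every Hessian entry is at most $\kappa$ in modulus, so induction gives
$$\sum_lF_\alpha(x^l)\le F_\alpha(x)+\kappa\sum_{\{i,j\}\text{ separated}}|x_i||x_j|.\tag{6}$$

Put $T=2d\kappa$, let $U$ be uniform on $[0,T)$, and define windows $W_l=[e^{U+lT},e^{U+(l+1)T})$ for $l\in\mathbb Z$. Positive numbers $s,s'$ lie in different windows with probability at most $|\log(s/s')|/T$. Also, $ss'|\log(s/s')|\le(s^2+s'^2)/2$. Hence, for any nonnegative numbers $(s_i)_{i\in\alpha}$,
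$$\kappa\,\mathbb E_U\sum_{\{i,j\}\text{ separated}}s_is_j\le\frac{\kappa(d-1)}{2T}\sum_is_i^2\le\frac14\sum_is_i^2.\tag{7}$$

**Step 1: restrict the values.** Let $\tau^l$ be the image of $\tau$ under $x_i\mapsto x_i1_{|x_i|\in W_l}$. Then $\sum_l\langle Q,\tau^l\rangle=\langle Q,\tau\rangle$. By (6) and (7) with $s_i=|x_i|$,
$$\mathbb E_U\sum_l\langle F-\tfrac14Q,\tau^l\rangle\le\langle F,\tau\rangle<0.$$
The sums converge absolutely because $|F_\alpha|\le\kappa Q_\alpha/2$. So there is a pseudomarginal $\tau'$ with $\langle F-\frac14Q,\tau'\rangle<0$ whose nonzero values all have modulus in one interval $[a,ae^T)$.

**Step 2: restrict the second moments.** Let $s_i=(\mathbb E_{\tau'_i}x_i^2)^{1/2}$. For each $l$, form a pseudomarginal from $\tau'$ by setting to zero all variables with $s_i\notin W_l$. Since $\mathbb E|x_ix_j|\le s_is_j$, inequalities (6) and (7) again bound the average total loss by $\frac14\langle Q,\tau'\rangle$. We obtain a pseudomarginal $\tau''$ with $\langle F-\frac12Q,\tau''\rangle<0$ in which each variable is either identically zero or has $s_i$ in one interval $[b,be^T)$.

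Call a factor *active* if it contains a variable of the second kind, and let $N\ge1$ be the number of active factors.

**Step 3: rescale the mass.** Under $\tau''$, each variable is nonzero with probability at most $b^2e^{2T}/a^2$. Multiply each $\tau''_\alpha$ away from the origin by
$$\lambda=\frac{a^2}{d\,b^2e^{2T}}.$$
The resulting mass is at most one, and we put the remainder at the origin. This gives a pseudomarginal $\sigma$, since its $i$th marginals all agree with $\lambda\tau''_i$ away from zero.

We still have $\langle F-\frac12Q,\sigma\rangle<0$, and each active factor has $\mathbb E_{\sigma_\alpha}|x|^2\ge\lambda b^2$. Therefore
$$\langle\Phi,\sigma\rangle<-\frac{Na^2e^{-2T}}{2d}.\tag{8}$$

**Step 4: round to a cover.** Put
$$R=ae^T,\qquad n=\lceil8\kappa d^2e^{4T}\rceil,\qquad D=(2n+1)^d,\qquad M=nD.$$
On $[-R,R]^\alpha$, we have $|\Phi_\alpha|\le\kappa dR^2$ and $|\nabla\Phi_\alpha|\le2\kappa\sqrt d\,R$. Round every variable toward zero to a multiple of $R/n$, and call the resulting pseudomarginal $\hat\sigma$. Each $\hat\sigma_\alpha$ has at most $D$ atoms. The expectation of each active $\Phi_\alpha$ changes by at most $2\kappa dR^2/n$.

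Assign values from the support of $\hat\sigma_i$ to $M$ copies of $i$, using each value $s$ at least $\lfloor M\hat\sigma_i(s)\rfloor$ times. For each $\alpha$ and each atom $t$, attach $\lfloor M\hat\sigma_\alpha(t)\rfloor$ copies of $\alpha$ to variable copies with values $t$, using each variable copy at most once for $\alpha$. This is possible because a sum of floors is at most the floor of the sum. At most $D$ copies of $\alpha$ remain, and we match them arbitrarily to the unused variable copies.

This produces an $M$-cover $H$ and an assignment $x$. The average of each active $\Phi_\alpha$ differs from its expectation under $\hat\sigma_\alpha$ by at most $2\kappa dR^2D/M=2\kappa dR^2/n$. Inactive factors see only zeros. By (8) and the choice of $n$,
$$\frac1M\Phi^H(x)\le\langle\Phi,\sigma\rangle+\frac{4N\kappa dR^2}{n}<0.$$
Finally, $\log M\le(d+1)\log(3n)\le(d+1)\big(\log(27\kappa d^2)+8d\kappa\big)\le22d^2\kappa$. ∎
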